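\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}

\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\tx}{\tilde{\bf x}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{{\bf R}}
\newcommand{\hy}{\hat{y}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\Cov}{{\bf Cov}}
\newcommand{\bdelta}{{\boldsymbol{\delta}}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cWn}{\cW_{\mathrm{nor}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{{\rm I}[#1]}
\newcommand{\Pone}{P_{(\one,1)}}
\newcommand{\term}[1]{\underline{\emph{#1}}}
\newcommand{\qed}{\hfill\rule{7pt}{7pt} \medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Negative weights under dropout: \\
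every width, whole layers, and arbitrary training sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Helmbold and Long proved that, for a simple monotone data set and a sufficiently wide network of
rectified linear units, every minimizer of the dropout criterion has at least one negative weight.
We strengthen their theorem in three directions, stated here for dropout probability $1/2$.
First, with four or more inputs it holds at every width and depth, and four cannot be replaced by three.
The proof finds the exact optimum over networks with non-negative weights.
Second, negative weights are abundant. With one hidden layer and at least three inputs we determine all
of the minimizers, and every one of their weights is negative. At depth $d \geq 3$ and width $n$, each node
in the last hidden layer has $n - O(\log (nd))$ negative incoming weights.
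Third, no special data set is needed. For any training set whose mean label is not a constant function of
the input, negative weights are required at every width $n \geq 3$ once the depth passes a threshold
that depends only on the data.
\end{abstract}

\section{Introduction}
\label{s:intro}

Dropout \cite{Sri14} trains a neural network while deleting a fresh random subset of its nodes at each step.
It is a standard regularizer, but the networks that it favors are hard to describe when the noise must
pass through nonlinear units.

Helmbold and Long \cite{HL18} found that these networks can look very different from the data.
They considered two equally likely examples: the all-zeros input with label $0$, and the all-ones input with label $1$.
Averaging the inputs fits this data perfectly. They nevertheless proved that, if there are $K > 18$ inputs and the
width $n$ is large enough relative to $K$ and the depth $d$, then every optimizer of the dropout criterion
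contains a negative weight. A separate argument covers $K=2$, again for $n$ large relative to $d$.
Their explanation is that negative weights reduce the variance caused by dropping inputs.

This leaves open how far the effect extends. For $K>18$, the bounds of \cite{HL18} separate only when $n$ is
at least of order $K(K+d)$. They guarantee a single negative weight in the whole network, and they concern
one data set and some of its close relatives. We address all three points.
For dropout probability $1/2$, our results are as follows; the first three concern the two-example data set.

\begin{itemize}
\item \emph{No width condition is needed.} If $K \geq 4$, negative weights are required for every $n \geq 1$ and
$d \geq 2$ (Theorem~\ref{t:all}). For $K \in \{2,3\}$, width $3$ suffices at every depth, and width $1$ does not
(Theorem~\ref{t:few}). We replace the lower bound $1/(36K)$ of \cite{HL18} for non-negative networks by their exact optimum,
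\[
\frac{V}{2(1+2V)}, \qquad \mbox{where } V = \left(1+\frac1K\right)\left(1+\frac1n\right)^{d-1} - 1 .
\]
\item \emph{At depth two, every weight is negative.} For $K \geq 3$ and every $n$, we list all of the optimizers.
All $nK+n$ weights of each one are strictly negative. This is false for $K \leq 2$ (Theorem~\ref{t:two}).
\item \emph{In deeper networks, nearly a whole layer is negative.} For $d \geq 3$ and any $K$, each node in the last
hidden layer of an optimizer has at least $n - \log_2 (32 d (n+2)^3)$ negative weights among its $n$ incoming weights.
We also find the optimal value of the criterion to within $(d-2)2^{-n}$ (Theorem~\ref{t:deep}).
\item \emph{Every nontrivial training set has the effect.} If the example distribution has finite support and
$\E(y \mid \bx)$ is not constant, then there is a $d_0$ such that negative weights are required for all
$d \geq d_0$ and $n \geq 3$ (Theorem~\ref{t:general}).
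\end{itemize}

Two facts drive these results. A network with non-negative weights cannot remove any of the relative variance
that dropout injects, so this variance compounds from layer to layer. On the other hand, a single node with negative weights
can test whether all of its inputs are zero, and the answer changes only when all of its nonzero inputs are dropped.

We use the model of \cite{HL18}: rectified linear hidden units, a linear output, the square loss, and dropout at
the inputs and all hidden layers. As there, the object of study is the criterion itself, and we make no claims about the
path taken by stochastic gradient descent.

\subsection*{Related work}

The closest work is \cite{HL18}, and we know of no later improvement of its negative-weights theorem.
We take from it the plan of comparing an explicit network with a lower bound for all non-negative networks,
the lemma that non-negative networks are supermodular, and the moment calculation for networks with uniform weights.
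Its ``first-one gadget'' spends $K$ nodes on detecting a nonzero input. We detect the complementary event with one node.

Wager, et al \cite{WWL13} and Helmbold and Long \cite{HL15} studied dropout without hidden layers.
Mianjy, et al \cite{MAV18} and Mianjy and Arora \cite{MA19} described the regularizer and its optimizers
for shallow and deep \emph{linear} networks.
Arora, et al \cite{ABMS21} gave the explicit regularizer for a ReLU network with one hidden layer, with dropout
applied to that layer only. We use their formula in (\ref{e:last}) below.
These papers also observe that dropout favors equal contributions from the hidden nodes, which can be seen in
our Lemma~\ref{l:decomp}. In their settings the dropout noise does not pass through a nonlinearity.

Foong, et al \cite{FBLT20} and Manita, et al \cite{Man22} proved universal approximation theorems for networks under dropout,
and Yao \cite{Yao26} gave size bounds for approximation under edge dropout.
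Mikulincer and Reichman \cite{MR22} and Bakaev, et al \cite{Bak25} studied what noiseless networks with non-negative weights
can represent. Representation is no obstacle on the two-example data set, which such networks fit exactly in the absence of dropout.
The idea of carrying a bit on a bundle of unreliable wires and restoring it with nonlinear gates is due to
von Neumann \cite{vN56}, and our deep constructions are simple instances of it.

Section~\ref{s:prelim} sets up the model. Section~\ref{s:width} removes the width condition,
Section~\ref{s:count} counts the negative weights, and Section~\ref{s:general} treats arbitrary training sets.
Section~\ref{s:conclusions} lists what remains open. The appendices contain a table of notation and two calculations for small $K$.

\section{Preliminaries}
\label{s:prelim}

A network $\cW$ has $K \geq 1$ inputs (layer $0$), hidden layers $1,\ldots,d-1$ with $n \geq 1$ nodes each, and one linear output node,
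where $d \geq 2$. Consecutive layers are fully connected, and $n_\ell$ denotes the size of layer $\ell$.
A hidden node applies $\sigma(a) = \max(0,a)$, also written $a_+$, to its bias plus the weighted sum of its inputs.
This is the standard architecture of \cite{HL18}, without the divisibility assumptions made there.
Biases do not count as weights: a \term{non-negative network} has non-negative weights and arbitrary biases.

Under dropout, each non-output node is independently kept with probability $p \in (0,1)$, in which case its value is
multiplied by $1/p$, or dropped with probability $q=1-p$, in which case its value becomes $0$.
Let $\hy$ be the resulting output. For a finitely supported distribution $P$ over examples $(\bx,y)$,
the \term{dropout criterion} is
\[
J_D(\cW) = \E \left( (\hy - y)^2 \right),
\]
the expectation being over the example and the dropout pattern.
Let \underline{$J^*$} be the infimum of $J_D$ over all networks of the given architecture, and let
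\underline{$J^+$} be its infimum over the non-negative ones.

\begin{definition}
Dropout \term{requires negative weights} if $J^* < J^+$.
\end{definition}

In that case every optimizer has a negative weight, and so does every network whose criterion is close enough to $J^*$.
The notion is therefore meaningful whether or not the infimum is attained.

Put $\gamma = q/p$. Let $L_\ell$ be the number of nodes kept in layer $\ell$, divided by $p n_\ell$.
The $L_\ell$ are independent, with $\E(L_\ell) = 1$ and $\E(L_\ell^2) = 1+\gamma/n_\ell$. We abbreviate
\[
\eps = q^K, \qquad A = \left(1+\frac{\gamma}{n}\right)^{d-1}, \qquad V = \left(1+\frac{\gamma}{K}\right) A - 1 .
\]

Let $\tx$ be the input after dropout, let $f^* = \E(y \mid \tx)$, and let $J_0 = \E((y-f^*)^2)$.
Let $h_j$ be the value of node $j$ in the last hidden layer, with dropout applied to all earlier layers but not yet to this one.
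If $w_j$ is its output weight and $b$ is the output bias, put $g_j = w_j h_j$ and $f = b + \sum_j g_j$.
The network sees the example only through $\tx$. Given the example and the dropout pattern on the earlier layers,
$\hy$ has mean $f$ and variance $\gamma \sum_j g_j^2$. Hence, as in \cite{ABMS21},
\begin{equation}
\label{e:last}
J_D(\cW) = J_0 + \E\left((\hy - f^*)^2\right) = J_0 + \E\left((f-f^*)^2\right) + \gamma \sum_{j=1}^n \E(g_j^2).
\end{equation}

Our constructions use two kinds of nodes.
A \term{sum node} in layer $\ell+1$ has bias $0$ and all incoming weights equal to $1/n_\ell$.
If every node of layer $\ell$ has the value $t \geq 0$ before dropout, a sum node computes $t L_\ell$.
A \term{NOR node} has bias $1$ and all incoming weights equal to one large negative number.
It will only receive non-negative inputs, and these take finitely many values. We can therefore choose the
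weight so that the node computes $1$ if all of its inputs are $0$ after dropout, and computes $0$ otherwise.

\begin{definition}
The distribution $\Pone$ gives probability $1/2$ to each of $(\zero,0)$ and $(\one,1)$.
Writing $\hy_{\bx}$ for the output under dropout on input $\bx$, the \term{signal} and \term{noise} of a network are
\[
m = \E(\hy_\one) - \E(\hy_\zero), \qquad N = \Var(\hy_\one) + \Var(\hy_\zero).
\]
\end{definition}

Except in Section~\ref{s:general}, the distribution is $\Pone$. For it, minimizing $J_D$ amounts to minimizing $N/m^2$.
Define the strictly increasing function
\[
\Phi(\rho) = \frac{\rho}{2(1+2\rho)} \qquad (\rho \geq 0).
\]

\begin{lemma}
\label{l:ratio}
If $N \geq \rho m^2$, then $J_D(\cW) \geq \Phi(\rho)$. If $m>0$ and $N = \rho m^2$, then multiplying the
output weights by a positive constant and changing the output bias gives a network with criterion $\Phi(\rho)$.
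\end{lemma}
{\bf Proof:} We have $2J_D(\cW) = (\E \hy_\zero)^2 + (\E \hy_\one - 1)^2 + N \geq (1-m)^2/2 + N$, with equality for a
suitable output bias. The minimum of $(1-m)^2/2 + \rho m^2$ is $2 \Phi(\rho)$, attained at $m = 1/(1+2\rho)$.
Rescaling the output weights preserves $N/m^2$. \qed

\section{Negative weights at every width and depth}
\label{s:width}

Section~\ref{s:basic} covers any dropout probability, provided that there are enough features for it.
Section~\ref{s:few} covers two and three features when $p=1/2$.

\subsection{The basic case -- enough features}
\label{s:basic}

We need it to be unlikely that every input is dropped, in the sense that
\begin{equation}
\label{e:cond}
\frac{1+\eps}{(1-\eps)^2} < 1 + \frac{\gamma}{K}.
\end{equation}
This condition involves neither $n$ nor $d$, and for each $p$ it holds for all large $K$.
For $p=1/2$ it holds whenever $K \geq 4$, since the left side exceeds $1$ by
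$\eps(3-\eps)/(1-\eps)^2 < 4 \eps \leq 1/K$.

\begin{theorem}
\label{t:all}
For $\Pone$ and all $K$, $n$, $d$ and $p$, we have $J^+ = \Phi(V)$.
If (\ref{e:cond}) holds, in particular if $p=1/2$ and $K \geq 4$, then dropout requires negative weights
for every $n \geq 1$ and every $d \geq 2$.
\end{theorem}

We begin with a network that beats $\Phi(V)$. In $\cWn$, the first hidden layer consists of NOR nodes,
any further hidden layers consist of sum nodes, the output weights are $-1/n$, and the output bias is $0$.

\begin{lemma}
\label{l:nor}
The network $\cWn$ has $m>0$ and
$\displaystyle \frac{N}{m^2} = \frac{1+\eps}{(1-\eps)^2} \, A - \frac{1+\eps^2}{(1-\eps)^2}$.
Under (\ref{e:cond}), this is less than $V$.
\end{lemma}
{\bf Proof:} The output is $-\ind{\tx = \zero} L_1 \cdots L_{d-1}$. The indicator is always $1$ on input $\zero$,
and is $1$ with probability $\eps$ on input $\one$. So $m = 1-\eps$ and $N = (A-1) + (\eps A - \eps^2)$.
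The last claim follows because $(1+\eps^2)/(1-\eps)^2 > 1$. \qed

The lower bound starts from a structural fact of Helmbold and Long.

\begin{definition}
A function $\phi : \R^M \to \R$ is \term{supermodular} if
$\phi(\bx + \bdelta) - \phi(\bx) \geq \phi(\bx' + \bdelta) - \phi(\bx')$
whenever $\bx \geq \bx'$ and $\bdelta \geq \zero$ componentwise.
\end{definition}

\begin{lemma}[{\cite[Lemma 12]{HL18}}]
\label{l:super}
A network with ReLU hidden nodes, a linear output, non-negative weights and arbitrary biases computes a
supermodular function of its input.
\end{lemma}

Such a function is clearly also non-decreasing. We will show that supermodularity forces the output to be correlated with
the number of nodes kept in each layer.

Let $S$ be a random subset of $\{1,\ldots,M\}$ that contains each element independently with probability $p$.
Write $S-i$ for $S \setminus \{i\}$, and $\ba_S$ for the vector $\ba$ with its components outside $S$ set to $0$.
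For any set function $F$, conditioning on $S-i$ shows that
$\Cov(F(S), \ind{i \in S}) = q \, \E\big(\ind{i \in S} (F(S) - F(S-i))\big)$.
Summing over $i$ gives a form of the Margulis--Russo formula \cite{Rus81}:
\begin{equation}
\label{e:russo}
\Cov(F(S), |S|) = q \, \E \sum_{i \in S} \big( F(S) - F(S-i) \big).
\end{equation}

\begin{lemma}
\label{l:cov}
Let $\phi$ be supermodular, let $\ba \geq \ba' \geq \zero$, and let $G(S) = \phi(\ba_S) - \phi(\ba'_S)$.
Then $\Cov(G(S),|S|) \geq q \, \E(G(S))$.
\end{lemma}
{\bf Proof:} Fix $S$, and for $i \in S$ let $\Delta_i = \phi(\ba_S) - \phi(\ba_{S-i} + a'_i \be_i)$.
Move from $\ba'_S$ to $\ba_S$ by raising one component at a time. The step that raises component $i$ starts at a point
that is at most $\ba_{S-i} + a'_i \be_i$, so by supermodularity it increases $\phi$ by at most $\Delta_i$.
Thus $G(S) \leq \sum_{i \in S} \Delta_i$. Supermodularity also gives
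\[
G(S) - G(S-i) - \Delta_i
= \big[\phi(\ba_{S-i} + a'_i \be_i) - \phi(\ba_{S-i})\big] - \big[\phi(\ba'_{S-i} + a'_i \be_i) - \phi(\ba'_{S-i})\big] \geq 0 .
\]
Therefore $\sum_{i \in S} (G(S) - G(S-i)) \geq G(S)$, and (\ref{e:russo}) finishes the proof. \qed

The next lemma allows any layer sizes, including a network with no hidden layer, because Section~\ref{s:general} applies it to part of a network.

\begin{lemma}
\label{l:variance}
Consider a non-negative network whose non-output layers have sizes $n_0,\ldots,n_k$, and put
$U = \prod_{\ell=0}^k (1+\gamma/n_\ell) - 1$. For every input $\bx \geq \zero$,
\[
\Var(\hy_\bx) \geq U \big( \E(\hy_\bx) - \E(\hy_\zero) \big)^2 .
\]
\end{lemma}
{\bf Proof:} Use the same dropout pattern on $\bx$ and $\zero$, and let $G = \hy_\bx - \hy_\zero \geq 0$.
Fix a layer $\ell$, and let $\E_\ell$ denote expectation over its kept set $S$ with the rest of the pattern held fixed.
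Let $\ba$ and $\ba'$ be $1/p$ times the values of layer $\ell$, before its own dropout, on inputs $\bx$ and $\zero$.
They do not depend on $S$, and $\ba \geq \ba' \geq \zero$ by monotonicity.
With their pattern fixed, the layers above $\ell$ form a non-negative network, which computes a non-decreasing supermodular
function $\phi$. We have $\hy_\bx = \phi(\ba_S)$, $\hy_\zero = \phi(\ba'_S)$ and $L_\ell = |S|/(p n_\ell)$. Hence
\[
\E_\ell (G L_\ell) \geq (1+\gamma/n_\ell) \, \E_\ell(G)
\qquad \mbox{and} \qquad
\E_\ell (\hy_\zero L_\ell) \geq \E_\ell(\hy_\zero),
\]
the first by Lemma~\ref{l:cov}, and the second by (\ref{e:russo}) and monotonicity.

Multiply each inequality by $L_0 \cdots L_{\ell-1} \geq 0$ and take full expectations.
Chaining the results for $\ell = k, \ldots, 0$ shows that $L = L_0 \cdots L_k$ satisfies
$\E(GL) \geq (1+U) \E(G)$ and $\E(\hy_\zero L) \geq \E(\hy_\zero)$.
Adding these and using $\E(L) = 1$, we get
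\[
\Cov(\hy_\bx, L) \geq U \, \E(G) \geq 0 .
\]
Since $\Var(L) = U$, the Cauchy--Schwarz inequality gives $\Var(\hy_\bx) \geq U (\E G)^2$. \qed

{\bf Proof} (of Theorem~\ref{t:all}):
By Lemma~\ref{l:variance}, every non-negative network has $N \geq V m^2$.
The network made entirely of sum nodes, with output weights $1/n$ and output bias $0$, has $\hy_\zero = 0$ and
$\hy_\one = L_0 \cdots L_{d-1}$, so it has $m=1$ and $N=V$.
Lemma~\ref{l:ratio} now shows that $J^+ = \Phi(V)$, and that a network with positive weights attains this value.
Under (\ref{e:cond}), Lemmas~\ref{l:ratio} and \ref{l:nor} give $J^* < \Phi(V)$. \qed

\subsection{The cases $K=2$ and $K=3$}
\label{s:few}

With fewer features the width does matter, but a constant width is enough at all depths.

\begin{theorem}
\label{t:few}
Let $p=1/2$ and $K \in \{2,3\}$. If $n \geq 3$, then dropout requires negative weights for $\Pone$ at every depth $d \geq 2$.
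If $n=1$ and $d=3$, then some optimizer has only positive weights.
\end{theorem}

The second statement shows that the bound $K \geq 4$ in Theorem~\ref{t:all} is the best possible.
It is proved in Appendix~\ref{a:narrow}. For the first, we use the inequality
\begin{equation}
\label{e:rate}
(1-2^{-n})^2 \left(1+\frac1n\right) \geq 1 + \frac{1}{16n} \qquad (n \geq 3).
\end{equation}
For $n=3$ both sides equal $49/48$. For $n \geq 4$ the left side is at least $1 + (1-(n+1)2^{1-n})/n \geq 1 + 3/(8n)$.

\medskip

{\bf Proof} (of the first statement):
Put NOR nodes in the last hidden layer and sum nodes in all earlier ones, with output weights $-1/n$ and output bias $0$.
The output is $-H L_{d-1}$, where $H \in \{0,1\}$ is the common value of the NOR nodes.
On input $\zero$ we have $H=1$. On input $\one$ we have $H=0$ with probability
$\tau = (1-2^{-K})(1-2^{-n})^{d-2}$. So $m=\tau$ and $N = \tau(1-\tau) + (2-\tau)/n$.
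By Lemma~\ref{l:ratio} it suffices to have $1 + N/m^2 < 1+V$, that is,
\begin{equation}
\label{e:top}
\frac{1-1/n}{\tau} + \frac{2}{n \tau^2} < \left(1+\frac1K\right)\left(1+\frac1n\right)^{d-1}.
\end{equation}
Increasing $d$ by one multiplies the left side by at most $(1-2^{-n})^{-2}$ and the right side by $1+1/n$.
By (\ref{e:rate}), once (\ref{e:top}) holds at some depth it holds at all greater depths. It holds in these base cases:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|} \hline
$K$ & $n$ & $d$ & left side & right side \\ \hline
$3$ & $\geq 3$ & $2$ & $8/7 + 72/(49n)$ & $4/3 + 4/(3n)$ \\
$2$ & $\geq 5$ & $2$ & $4/3 + 20/(9n)$ & $3/2 + 3/(2n)$ \\
$2$ & $4$ & $3$ & $4208/2025$ & $75/32$ \\
$2$ & $3$ & $3$ & $3392/1323$ & $8/3$ \\ \hline
\end{tabular}
\end{center}

Only $K=d=2$ with $n \in \{3,4\}$ is left. Here use $n-1$ sum nodes with output weights $3/(4(n-1))$,
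one NOR node with output weight $-1/3$, and output bias $0$. Then $\hy_\zero$ has mean $-1/3$ and variance $1/9$.
The two kinds of node are never nonzero together, so $\hy_\one$ has mean $2/3$ and second moment
$\frac{27n}{32(n-1)} + \frac{1}{18}$. Thus $m=1$ and $N = \frac{27n}{32(n-1)} - \frac{5}{18}$.
For $n=3$ this is $569/576 < 1 = V$, and for $n=4$ it is $61/72 < 7/8 = V$. \qed

\section{The number of negative weights}
\label{s:count}

Comparing $J^*$ with $J^+$ can only certify one negative weight. To find more, we prove lower bounds that hold for weights
of any sign, and examine the networks that come close to meeting them.

\subsection{At depth two, every weight is negative}
\label{s:two}

\begin{theorem}
\label{t:two}
Let $d=2$ and $n \geq 1$. Suppose that (\ref{e:cond}) holds, or that $p=1/2$ and $K \geq 3$. Then, for $\Pone$,
\[
J^* = \frac{\eps}{2(1+\eps)} + \frac{\gamma \alpha}{2},
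\qquad \mbox{where } \alpha = \frac{1-\eps}{(1+\eps)(n(1-\eps) + 2\gamma)} .
\]
A network with hidden biases $\beta_j$ and input weights $v_{ji}$ is an optimizer if and only if, for all $i$ and $j$,
\begin{equation}
\label{e:opt}
\beta_j > 0, \qquad v_{ji} \leq -p \beta_j, \qquad w_j = -\frac{\alpha}{\beta_j}, \qquad b = \frac{1 + (1+\eps) n \alpha}{2}.
\end{equation}
In particular, every weight of every optimizer is strictly negative.
If instead $p=1/2$ and $K \leq 2$, then no optimizer has all of its weights negative.
\end{theorem}

The proof rests on two lemmas, which we will also use for deeper networks.
The first splits the criterion among the nodes of the last hidden layer.

\begin{definition}
Let $Z = \ind{\tx \neq \zero}$, let $\pi_0 = \Pr(Z=0) = (1+\eps)/2$, and let $\pi_1 = \Pr(Z=1) = (1-\eps)/2$.
The \term{share} of node $j$ in the last hidden layer is $s_j = \E(g_j \mid Z=1) - \E(g_j \mid Z=0)$. Put $s = \sum_j s_j$.
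\end{definition}

\begin{lemma}
\label{l:decomp}
For any $\kappa > 0$, define
\[
\alpha = \frac{\pi_1}{2(n \pi_0 \pi_1 + \gamma \kappa)}, \qquad
B(\kappa) = \frac{\eps}{2(1+\eps)} + \frac{\gamma \kappa \alpha}{1+\eps}, \qquad
X_j = \E(g_j^2) - \kappa s_j^2 + \kappa (s_j - \alpha)^2 .
\]
Then every network, of any depth, satisfies
\begin{equation}
\label{e:decomp}
J_D(\cW) = B(\kappa) + \left(\E f - \tfrac12\right)^2 + \pi_0 \pi_1 (s - n\alpha)^2 + \E\big(\Var(f \mid Z)\big) + \gamma \sum_{j=1}^n X_j .
\end{equation}
\end{lemma}
{\bf Proof:} We have $f^* = 1$ when $Z=1$, and $f^* = \eps/(1+\eps)$ when $Z=0$.
These values differ by $\Delta = 1/(1+\eps) = 1/(2\pi_0)$. Also $\E f^* = 1/2$ and $J_0 = \eps/(2(1+\eps))$.
By (\ref{e:last}) and the law of total variance for $f - f^*$,
\[
J_D(\cW) = J_0 + \left(\E f - \tfrac12\right)^2 + \pi_0 \pi_1 (s-\Delta)^2 + \E\big(\Var(f \mid Z)\big) + \gamma \sum_j \E(g_j^2).
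\]
The definition of $\alpha$ says that $\pi_0\pi_1(\Delta - n\alpha) = \gamma\kappa\alpha$. Completing the square therefore gives
\[
\pi_0\pi_1 (s-\Delta)^2 + \gamma\kappa \sum_j s_j^2
= \gamma\kappa\alpha\Delta + \pi_0\pi_1 (s-n\alpha)^2 + \gamma\kappa \sum_j (s_j-\alpha)^2 ,
\]
and (\ref{e:decomp}) follows. \qed

The second lemma says that a single node, whatever the signs of its weights, must be noisy if its mean is above the value that it
takes on the zero input.

\begin{lemma}
\label{l:unit}
Let $h = \sigma(\beta + \sum_{i \in S} c_i)$, where $\beta, c_1,\ldots,c_M$ are real and $S$ is as in (\ref{e:russo}). Then
\[
\Var(h) \geq \frac{\gamma}{M} \big( \E h - \sigma(\beta) \big)_+^2 .
\]
\end{lemma}
{\bf Proof:} Let $I = \{ i : c_i > 0\}$. If $I$ is empty, then $h \leq \sigma(\beta)$ and there is nothing to prove.
Otherwise condition on $S \setminus I$, and put $\beta' = \beta + \sum_{i \in S \setminus I} c_i \leq \beta$.
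Apply Lemma~\ref{l:cov} with $\phi(\bx) = \sigma(\beta' + \sum_{i \in I} x_i)$, $\ba = (c_i)_{i \in I}$ and $\ba' = \zero$.
It shows that the conditional covariance of $h$ and $|S \cap I|$ is at least $q(\E(h \mid S \setminus I) - \sigma(\beta))$.
Since $S \cap I$ is independent of $S \setminus I$, averaging gives $\Cov(h, |S \cap I|) \geq q (\E h - \sigma(\beta))$.
Now use Cauchy--Schwarz and $\Var(|S \cap I|) \leq pqM$. \qed

{\bf Proof} (of Theorem~\ref{t:two}):
We assume (\ref{e:cond}) here. The cases with $p=1/2$ and $K \leq 3$ are in Appendix~\ref{a:small}.
Take $\kappa = \pi_0$ in Lemma~\ref{l:decomp}. Then $\alpha$ is as in the theorem, and $B(\pi_0)$ is the claimed value of $J^*$.

Let $h$ be a hidden node with bias $\beta$, and let $\mu_z = \E(h \mid Z=z)$. When $Z=0$, $h$ equals the constant $\mu_0 = \sigma(\beta)$.
We claim that
\begin{equation}
\label{e:node}
\E(h^2) \geq \pi_0 (\mu_1 - \mu_0)^2, \qquad \mbox{with equality if and only if } \mu_1 = 0 .
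\end{equation}
If $\mu_1 = 0$, then $h$ vanishes when $Z=1$ and equality holds.
If $0 < \mu_1 \leq \mu_0$, then $\E(h^2) > \pi_0 \mu_0^2 \geq \pi_0(\mu_1-\mu_0)^2$.
If $\mu_1 > \mu_0$, let $D = \E(h \mid \bx = \one) - \mu_0 = (1-\eps)(\mu_1-\mu_0)$.
On input $\one$, the mean of $h$ is at least $D$, and its variance is at least $\gamma D^2/K$ by Lemma~\ref{l:unit}. So, by (\ref{e:cond}),
\[
\E(h^2) \geq \frac12 \left(1+\frac{\gamma}{K}\right) (1-\eps)^2 (\mu_1-\mu_0)^2 > \pi_0 (\mu_1-\mu_0)^2 .
\]
This proves (\ref{e:node}).

It follows that $X_j \geq 0$, with equality exactly when $s_j = \alpha$ and $h_j$ vanishes whenever $Z=1$.
For such a node, $s_j = -w_j \sigma(\beta_j)$, so $s_j = \alpha > 0$ means that $\beta_j > 0$ and $w_j = -\alpha/\beta_j$.
Given $\beta_j > 0$, the node vanishes for every nonempty set of kept inputs exactly when $\beta_j + v_{ji}/p \leq 0$ for all $i$.

By (\ref{e:decomp}), $J_D(\cW) \geq B(\pi_0)$, and equality forces every $X_j$ to be $0$.
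When they all are, $s = n\alpha$ and $f = b - n\alpha(1-Z)$, so the only term of (\ref{e:decomp}) left besides $B(\pi_0)$ is
$(b - n \alpha \pi_0 - 1/2)^2$. Thus equality is equivalent to (\ref{e:opt}). \qed

\subsection{In deeper networks, nearly a whole layer is negative}
\label{s:deep}

With two or more hidden layers, the network also has to suppress noise from its own hidden nodes.
No assumption on $K$ or $p$ is needed in this case.

\begin{theorem}
\label{t:deep}
For $\Pone$, any $d \geq 3$, and all $K$, $n$ and $p$,
\begin{equation}
\label{e:value}
0 \; \leq \; J^* - \frac{\eps + \gamma/n}{2(1+\eps+2\gamma/n)} \; \leq \; (d-2) q^n .
\end{equation}
If $J_D(\cW) \leq J^* + d q^n$, then every node in the last hidden layer of $\cW$ has at least
\[
n - \log_{1/q} \frac{16 d (n+2\gamma)^3}{p \gamma^2}
\]
strictly negative incoming weights.
\end{theorem}

We now use Lemma~\ref{l:decomp} with $\kappa = \pi_1$. Then $\alpha = 1/(2(n\pi_0+\gamma))$, and $B(\pi_1)$ simplifies
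to the fraction in (\ref{e:value}). As before, we give a construction and then a lower bound.

\begin{lemma}
\label{l:deep.upper}
If $d \geq 3$, then $J^* \leq B(\pi_1) + (d-2) q^n$.
\end{lemma}
{\bf Proof:} Use NOR nodes in layers $1$ and $d-1$, and sum nodes in any layers between them.
Let every $w_j$ be $\alpha$, and let $b = 1/2 - n\alpha\pi_1$.
Call a dropout pattern \emph{bad} if it drops all of one of the layers $1,\ldots,d-2$. This has probability at most $(d-2)q^n$.

If the pattern is not bad, then every $g_j$ equals $\alpha Z$. The proof of Lemma~\ref{l:decomp} applies equally to the ideal predictor in which
$g_j = \alpha Z$ always. For that predictor, all terms of (\ref{e:decomp}) other than $B(\pi_1)$ vanish.
So the patterns that are not bad contribute at most $B(\pi_1)$ to the criterion.

If the pattern is bad, then every $g_j$ equals $\alpha$, and $f = 1/2 + n\alpha\pi_0 = 1 - \gamma\alpha \in [1/2,1]$.
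For either label, the loss averaged over the dropout in layer $d-1$ is at most
$(1-\gamma\alpha)^2 + \gamma n \alpha^2$. This is at most $1$ because $n\alpha \leq 1$. \qed

\begin{lemma}
\label{l:deep.lower}
If $d \geq 3$ and node $j$ in the last hidden layer has exactly $t$ negative incoming weights, then
\[
X_j \geq \frac{\pi_1 \alpha^2}{1 + n/\gamma + q^{-t}} .
\]
\end{lemma}
{\bf Proof:} Let $u = |g_j|$. We can write $u = \sigma(\beta + \sum_{i \in S} c_i)$, where $\beta$ is $|w_j|$ times the bias of the node,
$S$ is the kept set of layer $d-2$, and $c_i$ is $|w_j|/p$ times the product of the $i$th incoming weight and the $i$th value in layer $d-2$.
Since $d \geq 3$, this layer is hidden. Its values are therefore non-negative, and $S$ is independent of $(Z,c_1,\ldots,c_n)$.

Choose $z \in \{0,1\}$ to maximize $\mu = \E(u \mid Z=z)$. As $g_j$ has constant sign, $|s_j| \leq \mu$. Since $\pi_0 \geq \pi_1$,
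\[
\E(g_j^2) \geq \pi_1 \left( s_j^2 + \Var(u \mid Z=z) + \E(u^2 \mid Z \neq z) \right).
\]
Lemma~\ref{l:unit}, applied conditionally on $Z$ and the $c_i$ and followed by Jensen's inequality, gives
$\Var(u \mid Z=z) \geq (\gamma/n) (\mu - \sigma(\beta))_+^2$.
With probability $q^t$, independently of $Z$, all of the nodes that feed negative weights into node $j$ are dropped, and then $u \geq \sigma(\beta)$.
So $\E(u^2 \mid Z \neq z) \geq q^t \sigma(\beta)^2$. Altogether,
\[
X_j \geq \pi_1 \left( (s_j-\alpha)^2 + \frac{\gamma}{n} (\mu - \sigma(\beta))_+^2 + q^t \sigma(\beta)^2 \right).
\]
Finally, $\alpha \leq |s_j - \alpha| + (\mu - \sigma(\beta))_+ + \sigma(\beta)$, and the lemma follows from Cauchy--Schwarz. \qed

{\bf Proof} (of Theorem~\ref{t:deep}):
By Lemma~\ref{l:deep.lower} every $X_j$ is positive, so (\ref{e:decomp}) gives $J^* \geq B(\pi_1)$.
With Lemma~\ref{l:deep.upper}, this proves (\ref{e:value}).
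If $J_D(\cW) \leq J^* + dq^n$, then (\ref{e:decomp}) and (\ref{e:value}) give $\gamma X_j \leq 2dq^n$ for each $j$.
We have $\pi_1 \geq p/2$, $\alpha \geq 1/(2(n+2\gamma))$, and $1 + n/\gamma + q^{-t} \leq q^{-t}(n+2\gamma)/\gamma$.
Lemma~\ref{l:deep.lower} thus implies
\[
\frac{p \gamma^2 q^t}{8 (n+2\gamma)^3} \leq 2 d q^n ,
\]
which is the stated bound on $t$. \qed

For fixed $p$ and $\log d = o(n)$, the theorem guarantees $(1-o(1))n^2$ negative weights.
The network of Lemma~\ref{l:deep.upper} satisfies its hypothesis and has $n^2 + nK$ negative weights.
So, when $K = o(n)$, the count is asymptotically the best possible for networks within $dq^n$ of the optimum.

The gain from negative weights can be large. If $p=1/2$ and $K=n=d \to \infty$, then Theorem~\ref{t:all} gives
$J^+ \to (e-1)/(4e-2) \approx 0.19$, while Theorem~\ref{t:deep} gives $J^* \sim 1/(2n)$.
For comparison, the best constant prediction has criterion $1/4$.

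\section{Arbitrary training sets}
\label{s:general}

Dropout injects noise into the hidden layers whatever the data may be. In a deep enough network, this alone forces negative weights.

\begin{theorem}
\label{t:general}
Let $p=1/2$, and let $P$ be any finitely supported distribution on $\R^K \times \R$ for which $\E(y \mid \bx)$ is not constant.
There is a $d_0$, depending only on $P$, such that dropout requires negative weights for all $d \geq d_0$ and all $n \geq 3$.
\end{theorem}

The hypothesis on $\E(y \mid \bx)$ is necessary, since otherwise a network with all weights zero is optimal.
Fix $P$ as in the theorem, and let $\Lambda = \Var(f^*) = \Var(y) - J_0$ be the variance that can be explained after the inputs are dropped out.
We show that $\Lambda$ is positive, that a non-negative network explains at most a $1/A$ fraction of it, and that NOR nodes do better.

\begin{lemma}
\label{l:positive}
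$\Lambda > 0$.
\end{lemma}
{\bf Proof:} For $\ba \in \R^K$, let $\nu(\ba) = \E((y - \E y) \ind{\bx = \ba})$. By hypothesis $\nu$ is not identically zero.
Among the points where it is nonzero, choose $\ba$ with the largest number $k$ of nonzero components.
Any input other than $\ba$ that dropout can turn into $\ba/p$ has more than $k$ nonzero components, so $\nu$ vanishes there. Hence
$\E((f^* - \E y) \ind{\tx = \ba/p}) = p^k \nu(\ba) \neq 0$, and $f^*$ is not constant. \qed

\begin{lemma}
\label{l:general.lower}
$J^+ \geq J_0 + (1-1/A)\Lambda = \Var(y) - \Lambda/A$.
\end{lemma}
{\bf Proof:} Given a non-negative network, regard its first hidden layer as the input layer of a smaller network.
Let $c$ be the mean output of the smaller network on input $\zero$, and let $\bar f = \E(\hy \mid \tx)$.
Given $\tx$, the input to the smaller network is a fixed non-negative vector, so Lemma~\ref{l:variance} gives
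$\Var(\hy \mid \tx) \geq (A-1)(\bar f - c)^2$. Using (\ref{e:last}) and minimizing pointwise over $\bar f$,
\[
J_D(\cW) - J_0 \geq \E\left( (\bar f - f^*)^2 + (A-1)(\bar f - c)^2 \right) \geq (1-1/A) \, \E\left((f^*-c)^2\right) \geq (1-1/A)\Lambda .
\]
\qed

\begin{lemma}
\label{l:general.upper}
There are an integer $M \geq 1$ and constants $\eta, C > 0$, depending only on $P$, such that for all $d \geq 3$:
\begin{itemize}
\item[(a)] $J^* \leq \Var(y) - \eta (1-2^{-n})^{2(d-2)}$;
\item[(b)] if $k = \lfloor n/M \rfloor \geq 1$, then $J^* \leq J_0 + C (1/k + d 2^{-k})$.
\end{itemize}
\end{lemma}
{\bf Proof:} Choose $\bv$ so that $\bv \cdot \tx$ is different for each of the finitely many possible $\tx$.
Call its values $t_1 < \cdots < t_{M+1}$, and let $H_i = \ind{\bv \cdot \tx \leq t_i}$.
Then $f^* = c_0 + \sum_{i=1}^M c_i H_i$ for some constants $c_i$.

A \emph{column} of width $k$ for $H_i$ occupies $k$ nodes in each hidden layer, with zero weights to and from the other hidden nodes.
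Its nodes in layer $1$ compute $\sigma(\bv \cdot \tx - t_i)$, its nodes in layers $2,\ldots,d-2$ are sum nodes, and its
nodes in layer $d-1$ are NOR nodes. The NOR nodes have a common value $H'_i$.
It equals $H_i$ unless one of the first $d-2$ layers of the column is dropped entirely, in which case it equals $1$.

For (a), note that $\Cov(f^*,y) = \Lambda > 0$, so $\Cov(H_i,y) \neq 0$ for some $i$. Use one column of width $n$ for this $H_i$.
The output node can compute any affine function of $F = H'_i L_{d-1}$, and the best one has criterion $\Var(y) - \Cov(F,y)^2/\Var(F)$.
Here $\Cov(F,y) = (1-2^{-n})^{d-2} \, \Cov(H_i,y)$ and $\Var(F) \leq \E(L_{d-1}^2) \leq 2$. So (a) holds with $\eta = \Cov(H_i,y)^2/2$.

For (b), use a column of width $k$ for each of $H_1,\ldots,H_M$. Give the $i$th column output weights $c_i/k$, give unused nodes zero weights,
and let $b = c_0$. Then $f = c_0 + \sum_{i=1}^M c_i H'_i$, which equals $f^*$ except with probability at most $Md2^{-k}$. By (\ref{e:last}),
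\[
J_D(\cW) \leq J_0 + \Big( \sum_{i=1}^M |c_i| \Big)^2 M d 2^{-k} + \frac1k \sum_{i=1}^M c_i^2 .
\]
\qed

{\bf Proof} (of Theorem~\ref{t:general}):
Let $C_1 = 1 + 16\Lambda/\eta$, and assume that $n \geq 3$ and $d \geq \max(3, C_1 M)$.

Suppose first that $d \geq C_1 n$. By (\ref{e:rate}) and Bernoulli's inequality,
\[
A (1-2^{-n})^{2(d-2)} \geq 1 + \frac{d-2}{16n} > \frac{\Lambda}{\eta}.
\]
Lemmas~\ref{l:general.lower} and \ref{l:general.upper}(a) then give $J^* < J^+$.

Now suppose that $d < C_1 n$. Then $n > M$, so $k = \lfloor n/M \rfloor \geq 1$ and $n \leq 2Mk$.
Since $k^2 2^{-k}$ is bounded, Lemma~\ref{l:general.upper}(b) gives
\[
n (J^* - J_0) \leq C \left( 2M + 4 C_1 M^2 k^2 2^{-k} \right) \leq C_2
\]
for a constant $C_2$ that depends only on $P$. On the other hand, $A \geq 1 + (d-1)/n$, so Lemma~\ref{l:general.lower} gives
\[
n (J^+ - J_0) \geq \frac{n (d-1) \Lambda}{n+d-1} \geq \frac{(d-1)\Lambda}{1+C_1}.
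\]
Thus $J^* < J^+$ as soon as $d > 1 + (1+C_1)C_2/\Lambda$. None of the lower bounds assumed on $d$ depends on $n$. \qed

\section{Conclusions}
\label{s:conclusions}

Helmbold and Long attributed the negative weights in their example to the need to control the variance caused by dropout.
Lemma~\ref{l:variance} makes this explanation exact: for a given signal, no choice of non-negative weights and biases is less noisy than plain averaging.
Negative weights allow a node to saturate, and this removes almost all of the noise that reaches it.
On the two-example data set the advantage is large enough to determine the sign of every weight at depth two, and of nearly a full layer of weights
in deeper networks. With enough depth, it appears for every nontrivial training set.

Theorem~\ref{t:two} also bears on the question of co-adaptation. In its optimizers all hidden nodes contribute equally,
which is the sense in which dropout prevents co-adaptation in \cite{ABMS21}. At the same time, all of their weights are
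negative, which is the sense in which it causes co-adaptation in \cite{HL18}. The two views are therefore compatible.

Some questions remain. For $p=1/2$, we have not decided all of the architectures with $K=1$, or those with $K \in \{2,3\}$ and $n \leq 2$.
For $d \geq 3$, we do not know whether $J^*$ is always attained, or whether the logarithmic loss in Theorem~\ref{t:deep} is needed for exact optimizers.
We have also made no attempt to optimize the dependence of $d_0$ on $P$ in Theorem~\ref{t:general}.

\small
\normalsize

\appendix

\section{Table of Notation}
\label{a:notation}

\begin{tabular}{|c|l|} \hline
Notation & Meaning \\ \hline
$K, n, d$ & number of inputs, width, and depth \\
$p, q, \gamma$ & keep probability, drop probability, and $q/p$ \\
$\eps$ & $q^K$, the probability that all inputs are dropped \\
$\ind{\cdot}$, $\be_i$ & indicator of an event, and $i$th standard basis vector \\
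$L_\ell$ & number of nodes kept in layer $\ell$, divided by its mean \\
$A$, $V$ & $(1+\gamma/n)^{d-1}$ and $(1+\gamma/K)A-1$ \\ \hline
$J_D$, $J^*$, $J^+$ & dropout criterion, its infimum, and its infimum over non-negative networks \\
$\tx$, $f^*$ & input after dropout, and $\E(y \mid \tx)$ \\
$J_0$, $\Lambda$ & $\E((y-f^*)^2)$ and $\Var(f^*)$ \\
$m$, $N$, $\Phi(\rho)$ & signal, noise, and $\rho/(2+4\rho)$ \\ \hline
$g_j$, $f$ & weighted value $w_j h_j$ of node $j$ in the last hidden layer, and $b + \sum_j g_j$ \\
$Z$, $\pi_z$ & $\ind{\tx \neq \zero}$ and $\Pr(Z=z)$ \\
$s_j$ & $\E(g_j \mid Z=1) - \E(g_j \mid Z=0)$ \\
$\alpha$, $B(\kappa)$, $X_j$ & the quantities of Lemma~\ref{l:decomp} \\ \hline
\end{tabular}

\section{Proof of the second statement of Theorem~\protect\ref{t:few}}
\label{a:narrow}

Here $p=1/2$, $n=1$, $d=3$ and $K \in \{2,3\}$, so $V = 3 + 4/K \leq 5$.
A network with positive weights attains $\Phi(V)$, so by Lemma~\ref{l:ratio} it suffices to show that $N \geq V m^2$ for every network.

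Let $r_1, r_2 \in \{0,1\}$ indicate whether the two hidden nodes are kept. Let $a$ be the weighted input of the first one, including its bias.
When $r_1 = 1$, the second node computes $g = \sigma(\beta + v \sigma(a))$ for some constants $\beta$ and $v$.
When $r_1 = 0$, it computes $c = \sigma(\beta)$.
The inequality $N \geq V m^2$ is preserved by affine maps of the output, so we may take
\[
\hy = r_2 \big( r_1 g + (1-r_1) c \big).
\]

Suppose that $v<0$. Then $0 \leq g \leq c$, so $|m| \leq c/4$. Also
$\Var(\hy \mid \tx) = (3g^2 - 2gc + 3c^2)/16 \geq c^2/6$. Hence $N \geq c^2/3 \geq 16m^2/3 \geq V m^2$.

Suppose that $v \geq 0$. Then $g = c + h$, where $h = \sigma(va + \min(\beta,0))$ is a single ReLU applied to $\tx$, and $\hy = r_2 c + r_1 r_2 h$.
On either input these two summands have non-negative covariance. Removing the first one leaves $m$ unchanged and does not increase $N$.
Let $h_0$ be the value of $h$ when $\tx = \zero$, let $\mu$ and $\omega$ be the mean and variance of $h$ on input $\one$, and let $D = \mu - h_0 = 4m$. Then
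\[
16 N \geq 4 \omega + 3 \mu^2 + 3 h_0^2 .
\]
If $D \geq 0$, then $\mu \geq D$, and $\omega \geq D^2/K$ by Lemma~\ref{l:unit}. So $N \geq (4/K+3) m^2 = V m^2$.
If $D<0$, we use the fact that $h = h_0$ with probability at least $\eps$ on input $\one$.
It gives $\omega \geq \eps D^2$ and $\mu \geq \eps h_0$, and the latter implies $|D| \leq (1-\eps)h_0$.
So $N \geq (4\eps + 3/(1-\eps)^2) m^2$. This coefficient is $19/3 > 5$ for $K=2$, and $433/98 > 13/3$ for $K=3$. \qed

\section{Proof of Theorem~\protect\ref{t:two} for $p=1/2$ and $K \leq 3$}
\label{a:small}

We continue to use Lemma~\ref{l:decomp} with $\kappa = \pi_0$, and now $\gamma = 1$.
For every $K$, a network satisfying (\ref{e:opt}) has criterion $B(\pi_0)$.

\subsection*{Three inputs}

When $K=3$, a node can have $X_j < 0$. We show that the term $\E(\Var(f \mid Z))$ in (\ref{e:decomp}) more than makes up for this.

We have $\pi_0 = 9/16$, and each of the seven nonzero values of $\tx$ has probability $1/16$.
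Identify $\tx$ with the set $S \subseteq \{1,2,3\}$ of its nonzero components, and let $G_j(S)$ be the value of $g_j/\alpha$ there.
All sums over $S$ below run over the seven nonempty sets. From the definition of $X_j$,
\begin{equation}
\label{e:X3}
\frac{16 X_j}{\alpha^2} = 9 (G_j(\emptyset) + 1)^2 + \sum_S \left( G_j(S)^2 - \frac{18}{7} G_j(S) \right).
\end{equation}
If $w_j < 0$, then $G_j \leq 0$. So $X_j \geq 0$, with equality exactly when $G_j(\emptyset) = -1$ and $G_j$ vanishes elsewhere.
Among networks whose output weights are all negative, the argument of Section~\ref{s:two} therefore shows that the minimum is $B(\pi_0)$
and that (\ref{e:opt}) describes the minimizers. It remains to show that $J_D(\cW) > B(\pi_0)$ if some $w_j \geq 0$.

Let $T(S) = |S|/2 - 6/7$, so that $\sum_S T(S) = 0$ and $\sum_S T(S)^2 = 6/7$.
Let $R(S)$ be the value of $(f - \E(f \mid Z=1))/\alpha$ at $S$. Since $R^2 \geq 2RT - T^2$,
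\[
\frac{16}{\alpha^2} \E\big(\Var(f \mid Z)\big) = \sum_S R(S)^2 \geq 2 \sum_j \sum_S G_j(S) T(S) - \frac67 .
\]
Put $\theta(S) = 9/7 - T(S)$. Its values on sets of size $1$, $2$ and $3$ are $23/14$, $16/14$ and $9/14$, and $\sum_S \theta(S)^2 = 87/7$.
Combining the last display with (\ref{e:decomp}) and (\ref{e:X3}) gives
\[
\frac{16}{\alpha^2} \big( J_D(\cW) - B(\pi_0) \big) \geq \sum_j Y_j - \frac67,
\qquad
Y_j = 9 (G_j(\emptyset)+1)^2 + \sum_S \big( G_j(S)^2 - 2 \theta(S) G_j(S) \big).
\]
If $w_j < 0$, then $Y_j \geq 0$ because $\theta > 0$. So it suffices to prove that $Y_j > 6/7$ whenever $w_j \geq 0$.

For such a node, write $G_j(S) = G(S) = \sigma(\beta + \sum_{i \in S} v_i)$, $c = G(\emptyset) \geq 0$, and $D = \sum_S (G(S)-\theta(S))^2$.
Then $Y_j \geq 9 + 18c + D - 87/7$, so we need
\begin{equation}
\label{e:need}
18 c + D > 30/7 .
\end{equation}
We abbreviate $G(\{1,2\})$ to $G_{12}$, and so on. There are three cases.
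\begin{itemize}
\item \emph{At least two of the $v_i$ are negative.} Then $G_i \leq c$ for two indices $i$, so $D \geq 2(23/14 - c)_+^2$.
\item \emph{Exactly one is negative, say $v_3$.} By supermodularity in the first two coordinates,
\[
G_3 \leq c, \qquad G_1 + G_2 - G_{12} \leq c, \qquad G_{13} + G_{23} - G_{123} \leq G_3 \leq c .
\]
The three left sides involve disjoint collections of sets. With $\theta$ in place of $G$ they equal $23/14$, $15/7$ and $23/14$.
By Cauchy--Schwarz, $D \geq \frac43 (23/14 - c)_+^2 + \frac13 (15/7 - c)_+^2$.
\item \emph{None is negative.} Supermodularity gives $G_1 + G_2 + G_3 - G_{123} \leq 2c$.
With $\theta$ in place of $G$ the left side is $30/7$, so $D \geq \frac14 (30/7 - 2c)_+^2$.
\end{itemize}
At $c=0$ these lower bounds equal $529/98$, $754/147$ and $225/49$, all of which exceed $30/7$.
Each is a convex function of $c$ whose slope at $0$ is greater than $-7$. Hence (\ref{e:need}) holds for all $c \geq 0$.

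\subsection*{One or two inputs}

If all weights are negative, then every hidden node has $\mu_1 \leq \mu_0$. In that case (\ref{e:node}) was proved without using (\ref{e:cond}),
so $J_D(\cW) \geq B(\pi_0)$.

Now take a network satisfying (\ref{e:opt}). Replace one hidden node $j$ by a sum node, choose $w_j$ so that $s_j = \alpha$,
and reset $b$ so that $\E f = 1/2$. Besides $B(\pi_0)$, only $X_j$ and $\E(\Var(f \mid Z))$ can be nonzero in (\ref{e:decomp}).
For $K=1$ we have $g_j = \alpha Z$, and these terms are $-\alpha^2/2$ and $0$.
For $K=2$, $g_j$ is $3\alpha/4$ times the number of nonzero components of $\tx$, and they are $-13\alpha^2/64$ and $3\alpha^2/64$.
In both cases the new network has criterion less than $B(\pi_0)$, so no network with all weights negative is optimal. \qed

\end{document}
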